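# The Brown–von Neumann Differential Equation for 2×n Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1950 Brown and von Neumann solved zero-sum games by means of a differential equation, which we call the BN system. Each player feeds weight to the pure strategies that do better than his current mixture, at a rate given by a power $p\ge1$ of their excess payoff. We say that the BN system *works* in a game if every accumulation point of every solution is a Nash equilibrium.

Simonsen Leal (1986), taking $p=2$, used the Poincaré–Bendixson theorem to show that it works in every 2×2 bimatrix game. Rahimi (2009) later classified the 2×2 dynamics and excluded closed orbits by the Bendixson–Dulac test. For larger games, the global convergence theorems known to us concern potential games (Sandholm, 2001) and zero-sum or, more generally, negative semidefinite games (Hofbauer, 2000; Hofbauer and Sandholm, 2009). Even if the payoffs may be rescaled, these form a null set among the 2×n games once $n\ge3$.

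The parallel theory of fictitious play has gone further. Berger (2005) extended Miyasawa's (1961) theorem on 2×2 games to all nondegenerate 2×n games, and Shapley's (1964) example shows that convergence can fail at size 3×3. Liang, Mohammadi and Zhang (2026) study nonlinear variants of fictitious play in 2×n games.

This paper extends Simonsen Leal's theorem to 2×n games, for every $p\ge1$, under a condition whose order of magnitude cannot be improved. Let $A=[a_{ij}]$ and $B=[b_{ij}]$ be the payoff matrices. When the first row has probability $x$, column $j$ earns $u_j(x)=xb_{1j}+(1-x)b_{2j}$. Put

$$d_j=a_{1j}-a_{2j},\qquad \beta_j=b_{1j}-b_{2j},\qquad \alpha=\max_j|d_j|,\qquad L=\max_j\beta_j-\min_j\beta_j .$$

Let $\delta$ be the minimum over $x\in[0,1]$ of the difference between the largest and the third largest of $u_1(x),\dots,u_n(x)$, counted with multiplicity. For $n=2$ put $\delta=\infty$. Theorem A states that the BN system works whenever

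$$L\,(100\,p\,\alpha)^p\le\delta^{\,p+1}. \tag{$*$}$$

This condition is empty for $n=2$, so the 2×2 theorem is a special case. Its constant does not depend on $n$. Moreover, every nondegenerate 2×n game satisfies it after $A$ is multiplied by an explicit positive number, an operation that does not change the equilibria.

Some condition is necessary, because the literal analogue of Berger's theorem is false. Theorem B gives, for each $n\ge3$, an open set of 2×n games with a unique equilibrium and a closed orbit. It also shows that the factor $100p$ in $(*)$ cannot be replaced by an arbitrarily small one. Theorem C shows that when both players have at least three strategies, there is an open set of games in which no rescaling helps. The sizes for which the BN system always works, with or without rescaling, are thereby determined.

Several ingredients are borrowed. The two Lyapunov functions in Lemma 2 are the standard ones for zero-sum and potential games. Letting the players move at different speeds was used for other learning rules by Leslie and Collins (2003). Survival of dominated strategies under the BN system was discovered by Berger and Hofbauer (2006). Our example uses a slightly weakened copy of a strategy, as Hofbauer and Sandholm (2011) do, although here the copy itself creates the cycle. Theorem C adapts a construction of Hofbauer and Swinkels (1996).

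## 2. The BN Differential System for 2×n Bimatrix Games

Fix $p\ge1$ and write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$. Let $y$ be the mixed strategy of the column player, and define

$$d=\sum_j y_jd_j,\qquad \beta=\sum_j y_j\beta_j,\qquad \bar u=\sum_j y_ju_j(x),\qquad U=\max_j u_j(x),$$

$$g_j=u_j-\bar u,\qquad Z_j=(g_j)_+^p,\qquad H=\sum_jZ_j,\qquad W=\sum_j(g_j)_+^{p+1}.$$

The excess payoffs of the two rows are $(1-x)d$ and $-xd$, so the BN system is

$$x'=(1-x)^{p+1}d_+^p-x^{p+1}d_-^p,\qquad y_j'=Z_j-Hy_j . \tag{1}$$

Its right side is Lipschitz, and its solutions stay in the set of mixed strategy pairs. The *regrets* of the players are

$$s=(1-x)d_++xd_-,\qquad r=U-\bar u=\max_jg_j .$$

Both vanish exactly at the Nash equilibria. Note that $s\le|d|\le\alpha$, $|x'|\le s^p$, $x'd=s^{p+1}$, $H\ge r^p$ and $W\ge r^{p+1}$. Differentiation along (1) gives

$$\bar u'=\beta x'+W,\qquad g_j'=(\beta_j-\beta)x'-W, \tag{2}$$

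$$d'=\sum_jZ_j(d_j-d),\qquad \beta'=\sum_jZ_j(\beta_j-\beta), \tag{3}$$

$$\frac{(s^{p+1})'}{p+1}=x'd'-s^{2p+1},\qquad \frac{W'}{p+1}=x'\beta'-HW. \tag{4}$$

**Lemma 1:** Along every solution, $\limsup r^{p+1}\le L\limsup s^p$. If one of $r,s$ tends to zero, so does the other.

**Proof:** By (2), $r'\le Ls^p-r^{p+1}$ almost everywhere. This gives the inequality, and shows that $s\to0$ implies $r\to0$. If $r\to0$, then $d'\to0$ by (3), and (4) gives $s\to0$. QED

Call column $j$ *active* when $Z_j>0$. A column that is inactive on $[t_0,t]$ satisfies

$$y_j(t)=E(t)y_j(t_0),\qquad E(t)=\exp\Big(-\int_{t_0}^tH\Big).$$

In particular $\int|E'|\le1$. Suppose that only columns $k$ and $l$ can be active on an interval starting at $t_0$, and that $\sigma=\beta_l-\beta_k\neq0$. Put $w=(d_k-d_l)/\sigma$, so that $d_k+w\beta_k=d_l+w\beta_l$. Then

$$(d-d_k)+w(\beta-\beta_k)=cE(t),$$

where $c$ is the value of the left side at $t_0$. By (4), the function $V=s^{p+1}+wW$ satisfies

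$$\frac{V'}{p+1}=cx'E'-s^{2p+1}-wHW. \tag{5}$$

**Lemma 2:** If all columns except two fixed ones are inactive from some time on, then $r\to0$ and $s\to0$.

**Proof:** Call the two columns $k$ and $l$. If $\sigma\ne0$ and $w\ge0$, then (5) and the boundedness of $V$ give $\int s^{2p+1}<\infty$. If $\sigma\neq0$ and $w<0$, then

$$\big(x(d+w\beta)-w\bar u\big)'=s^{p+1}-wW+cxE',$$

which gives $\int s^{p+1}<\infty$. If $\sigma=0$, then $\beta'$ is a constant multiple of $E'$, and (4) gives $\int r^{2p+1}<\infty$. Since $r$ and $s$ are Lipschitz in $t$, in each case one of them tends to zero. Now apply Lemma 1. QED

This settles $n=2$. For larger $n$, the difficulty is that $x$ might keep swinging through regions in which different pairs of columns are active. We show that under $(*)$ such swings cannot sustain a positive regret.

Assume $(*)$, and suppose, for a contradiction, that some solution has

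$$s^*=\limsup s>0 .$$

By Lemmas 1 and 2 we have $n\ge3$, $\alpha>0$ and $L>0$. Hence $0<\delta<\infty$, and $(*)$ reads

$$\kappa:=\alpha L^{1/p}\delta^{-1-1/p}\le\frac1{100p}.$$

Lemma 1 gives $\limsup r\le\kappa^{p/(p+1)}\delta\le\delta/10$. Fix any $S>s^*$ and put $\theta=16\kappa S$. At all sufficiently late times,

$$|x'|\le S^p,\qquad r<\delta/2,\qquad\text{and every column with }U-u_j\ge\delta/2\text{ is inactive.} \tag{6}$$

Let $x_-=\liminf x$ and $x_+=\limsup x$. Choose a point $(x^*,y^*)$ of the $\omega$-limit set at which $s=s^*$. There $x'\neq0$. Since the $\omega$-limit set is invariant, $x_-<x^*<x_+$. Since the flow is transversal to $\{x=x^*\}$ at this point, there are times $\tau_i\to\infty$ with $x(\tau_i)=x^*$ and $s(\tau_i)\to s^*$. We shall prove that

$$s(\tau_i)^{p+1}\le0.83\,S^{p+1}\quad\text{for all large }i. \tag{7}$$

The bound $s(\tau_i)\le\theta$ is sufficient for (7), because $\theta\le0.16\,S$.

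By the definition of $\delta$, the set

$$N(x)=\{j:U(x)-u_j(x)<\delta\}$$

has one or two elements. We call $x$ *clear for $k$* if $N(x)=\{k\}$.

**Lemma 3:** Let $z\in(x_-,x_+)$ be clear for $k$. Then $|d_k|\le\theta/2$, and $|d-d_k|\le\theta/2$ at every sufficiently late time at which $x=z$.

**Proof:** During the $\delta/(2LS^p)$ units of time preceding a late visit to $z$, we have $|x-z|\le\delta/(2L)$. Hence $u_k-u_j\ge\delta/2$ for $j\ne k$, and only $k$ can be active. Put $\nu=1-y_k$. On this interval $r\ge\delta\nu/2$, so

$$\nu'=-r^p\nu\le-(\delta/2)^p\nu^{p+1}.$$

At the time of the visit, therefore,

$$\nu\le\frac2\delta\Big(\frac{2L}{p\delta}\Big)^{1/p}S\le\frac{4\kappa S}{\alpha},\qquad |d-d_k|\le2\alpha\nu\le\theta/2 .$$

The point $z$ is crossed infinitely often in each direction, and at $z$ the sign of $x'$ is that of $d$. So there are late visits with $d\ge0$ and late visits with $d\le0$. This gives $|d_k|\le\theta/2$. QED

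If $x^*$ is clear, Lemma 3 gives $s(\tau_i)\le\theta$. Otherwise let $J$ be the component containing $x^*$ of the relatively open set of points of $[0,1]$ that are not clear. On $J$ the set $N(x)$ is locally constant, so it is a fixed pair $\{k,l\}$, and $|u_k-u_l|<\delta$. By continuity, an endpoint of $J$ lying in $(0,1)$ is clear for $k$ or for $l$, and $|u_k-u_l|=\delta$ there. There are three possibilities.

*No endpoint of $J$ lies in $(x_-,x_+)$.* Then $U-u_j\ge\delta$ on $[x_-,x_+]$ for $j\ne k,l$. By (6) these columns are eventually inactive, and Lemma 2 contradicts $s^*>0$.

*Both endpoints lie in $(x_-,x_+)$.* Since $u_k-u_l$ is affine, it equals $\delta$ at one endpoint and $-\delta$ at the other. Lemma 3 gives $|d_k|,|d_l|\le\theta/2$, and $|d|\le\theta$ at each late entry into $J$. While $x$ stays in $J$ only $k$ and $l$ can be active, so (3) preserves the inequality $|d|\le\theta$. Thus $s(\tau_i)\le\theta$.

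*Exactly one endpoint $z$ lies in $(x_-,x_+)$.* This is the main case, because Lemma 3 now controls only one of $d_k,d_l$. Exchanging the rows and the names of the columns if necessary, we take $z$ to be the left endpoint and clear for $k$. Then

$$\Delta(x):=u_l(x)-u_k(x)=\sigma(x-z)-\delta,\qquad 0<\sigma\le L .$$

For $j\ne k,l$ we have $U-u_j\ge\delta$ on $[z,x_+]$. So at late times with $x\ge z$, these columns are neither active nor best replies.

For large $i$, the time $\tau_i$ belongs to a late interval $[t_0,t_1]$ with $x(t_0)=x(t_1)=z$ and $x>z$ in between. We bound $s$ on this whole interval. Put $\mu=\delta/(2\sigma)$. By (6), column $l$ is inactive when $x\le z+\mu$. If $x$ does not reach $z+\mu$, or if $|d_l|\le\theta$, then (3) again gives $s\le|d|\le\theta$. We may therefore assume that $|d_l|>\theta$ and that $x$ first reaches $z+\mu$ at a time $t_2\in(t_0,t_1)$. On $[t_0,t_2]$ only $k$ can be active, so $|d-d_k|\le\theta/2$ and $s\le\theta$ there.

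Put $\rho=S(4\sigma/\delta)^{1/p}$. From $\sigma\le L$ and $\kappa\le1/100$ we obtain

$$\frac{\alpha\rho}{\delta}\le4\kappa S,\qquad \frac{2\alpha\rho^{p+1}}{\sigma}\le32\kappa S^{p+1},\qquad \theta^{p+1}\le3\kappa S^{p+1}. \tag{8}$$

**Lemma 4:** Let $t\in[t_2,t_1]$ with $x(t)\ge z+\mu$. Suppose that throughout $[t_0,t]$ column $k$ is a best reply and the columns of a set $I$ are inactive. Then

$$R(v)=\sum_{j\in I}y_j(t)\big(u_k(v)-u_j(v)\big)$$

satisfies $0\le R(v)\le\rho$ for all $v\in[z,x(t)]$.

**Proof:** We have $R=E(t)\varphi$, where $\varphi$ is the same sum formed with the weights $y_j(t_0)$. The affine function $\varphi$ is nonnegative at every point visited by $x$ during $[t_0,t]$. On this time interval $r\ge E\varphi(x)$, so

$$(E^{-p})'=pHE^{-p}\ge p\,\varphi(x)^p\ge pS^{-p}\varphi(x)^px' .$$

Let $\Phi$ be the maximum of $\varphi$ on $[z,x(t)]$. Since $\varphi$ is affine and nonnegative there, integration gives

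$$E(t)^{-p}\ge pS^{-p}\int_z^{x(t)}\varphi(v)^p\,dv\ge\frac{p}{p+1}\,\frac{\mu\Phi^p}{S^p}\ge\frac{\Phi^p}{\rho^p}.$$

Thus $E(t)\Phi\le\rho$. QED

Suppose first that $d_l<-\theta$. Then $0<w\le2\alpha/\sigma$. Apply Lemma 4 at $t=t_2$, with $I$ consisting of all columns other than $k$. Here $R(z+\mu)=r(t_2)$, and the slope of $R$ is $\beta_k-\beta(t_2)$. Hence

$$W(t_2)=r(t_2)^{p+1}\le\rho^{p+1},\qquad |\beta(t_2)-\beta_k|\le\rho/\mu .$$

We use (5) with starting time $t_2$. By (8),

$$V(t_2)\le35\kappa S^{p+1},\qquad |c|\le\frac\theta2+\frac{4\alpha\rho}{\delta}\le24\kappa S .$$

Therefore, on $[t_2,t_1]$,

$$s^{p+1}\le V\le V(t_2)+(p+1)|c|S^p\le(59+24p)\kappa S^{p+1}\le0.83\,S^{p+1}.$$

Suppose next that $d_l>\theta$. We claim that $\Delta\le0$ throughout $[t_0,t_1]$. Otherwise there is a time at which $\Delta>0$ and $x'>0$, and so $d>0$. As long as $\Delta>0$ we have $Z_l\ge Z_k$, and since $d_l\ge|d_k|$, equation (3) gives $d'\ge-Hd$. Thus $d$ stays positive and $x$ is nondecreasing up to time $t_1$. This is incompatible with $x(t_1)=z$, and the claim follows.

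So $k$ is a best reply throughout, and $Z_l\le H/2$. Since $y_l(t_0)\le r(t_0)/\delta<1/2$, we have $y_l\le1/2$ throughout. When $x\ge z+\mu$, apply Lemma 4 with $I$ consisting of all columns other than $k$ and $l$. It gives

$$g_l=(1-y_l)\Delta(x)+R(x)\le\rho+\Delta(x)/2 .$$

When $x<z+\mu$ we have $Z_l=0$. In both situations $Z_l\le(\rho+\Delta(x)/2)_+^p$.

By (3), $d\ge-\theta$ on $[t_0,t_1]$. It remains to consider a time $t$ with $d(t)>\theta$. Let $t_3\in[t_0,t)$ be the last earlier time at which $d=\theta$. On $[t_3,t]$ we have $x'\ge0$ and $d'\le\alpha Z_l$. By (4) and (8),

$$s(t)^{p+1}\le\theta^{p+1}+\frac{(p+1)\alpha}{\sigma}\int_{-2\rho}^0\Big(\rho+\frac v2\Big)^pdv=\theta^{p+1}+\frac{2\alpha\rho^{p+1}}\sigma\le35\kappa S^{p+1}.$$

This proves (7) in all cases. Letting $i\to\infty$ and then $S\downarrow s^*$, we get $(s^*)^{p+1}\le0.83\,(s^*)^{p+1}$, a contradiction. Hence $s\to0$, and $r\to0$ by Lemma 1.

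An $\omega$-limit set is connected, so it is a single point when the equilibria are finite in number. It is also a single point in every 2×2 game. Indeed, a 2×2 game with infinitely many equilibria has a player whose payoff difference never changes sign. His coordinate is monotone in time, and then the other coordinate is eventually monotone.

Finally, a game is *nondegenerate* if no mixed strategy has more pure best replies than the size of its support. Almost all games are nondegenerate. A nondegenerate 2×n game has finitely many equilibria and has $\delta>0$. We have proved

**Theorem A:** Let $p\ge1$. The BN system works in every 2×n bimatrix game, degenerate or not, that satisfies $L(100p\alpha)^p\le\delta^{p+1}$. If in addition $n=2$ or the equilibria are finite in number, every solution converges to one Nash equilibrium.

In particular, let $(A,B)$ be any nondegenerate 2×n game, and let $\lambda>0$ satisfy $L(100p\lambda\alpha)^p\le\delta^{p+1}$. Then every BN solution for $(\lambda A,B)$ converges to a Nash equilibrium of $(A,B)$.

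## 3. An Example with a Closed Orbit and Its Persistence

For $0<\varepsilon,h<1$ consider the game

$$A=2h^{1/p}\begin{bmatrix}1&-1&3\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}-1/h&\varepsilon&0\\ 1/h&\varepsilon&0\end{bmatrix}. \tag{9}$$

Column 3 is strictly dominated by column 2, and deleting it leaves a game of the matching pennies type. So this game and all nearby games have a unique equilibrium. Its constants are

$$\alpha=6h^{1/p},\qquad L=2/h,\qquad\delta=\varepsilon .$$

Put $x=(1+h\xi)/2$ and $D=y_1-y_2+3y_3$. Then $(u_1,u_2,u_3)=(-\xi,\varepsilon,0)$, so

$$g_1=-\xi(1-y_1)-\varepsilon y_2,\qquad g_2=\xi y_1+\varepsilon(1-y_2),\qquad g_3=g_2-\varepsilon .$$

The row player's equation becomes $\xi'=(1-h\xi)^{p+1}D_+^p-(1+h\xi)^{p+1}D_-^p$. We first study the limit $h=0$:

$$\xi'=D_+^p-D_-^p,\qquad y_j'=Z_j-Hy_j,\qquad \xi\in\mathbb R. \tag{10}$$

Since $|D|\le3$, its solutions exist for all positive times. A coordinate $y_j$ that is once positive stays positive.

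**Lemma 5:** There is $\eta\in(0,1/4]$, depending only on $p$, with the following property. For every $\varepsilon>0$, a solution of (10) that starts with $\xi>0$ and $D>1/2$ reaches $\xi=0$, and $D\le-2\eta$ when it first does so.

**Proof:** While $\xi\ge0$, column 1 is inactive, and (2) and (3) give

$$D'=-Z_2(1+D)+Z_3(3-D),\qquad g_2'=y_1\xi'-W\le y_1\xi'-g_2^{p+1}. \tag{11}$$

Suppose that $D$ stayed positive. Then $\xi\ge\xi(0)$ and $y_1'\le-\xi(0)^py_1^{p+1}$, so $y_1\to0$. By (11), $g_2\to0$. Thus $y_2\to1$ and $D\to-1$, which is absurd. So $D$ has a first zero $t_0$.

Let $M=\frac12\sup_{v\ge0}\big(3v^p-5(v-1)_+^p\big)$, a finite positive number. Before $t_0$, whenever $D\le1/2$,

$$D'\ge-\tfrac32Z_2+\tfrac52Z_3\ge-M\varepsilon^p .$$

Hence $D$ spends a time at least $1/(4M\varepsilon^p)$ in $[1/4,1/2]$, and

$$\xi(t_0)\ge\frac{1}{4^{p+1}M\varepsilon^p}. \tag{12}$$

Let $t_1\le\infty$ be the first zero of $\xi$. On $[t_0,t_1)$ we have $y_2<1$, so $g_2>0$. We may write

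$$D'=H(G-D),\qquad G=\frac{3q-1}{q+1},\qquad q=(1-\varepsilon/g_2)_+^p .$$

Here $G$ is a nondecreasing function of $g_2$. At $t_0$ we have $D'\le0$, hence $G\le D$, and also $g_2'<0$. As long as $g_2$ decreases, $G$ is nonincreasing and the inequality $G\le D$ persists. Then $D$ is nonincreasing, $\xi'\le0$, and (11) gives $g_2'\le-g_2^{p+1}<0$. By continuity of $g_2'$, all these properties hold on the whole of $[t_0,t_1)$.

It follows that $g_2\le\varepsilon$, and so $Z_3=0$, for $t_0+\varepsilon^{-p}\le t<t_1$. Also $1+D=2y_1+4y_3\le4g_2/\varepsilon$. At these times, therefore,

$$D'\le-(\varepsilon/4)^p(1+D)^{p+1}. \tag{13}$$

If $t_1$ were infinite, we would have $D\to-1$ and $\xi\to-\infty$. So $t_1$ is finite.

Put $\nu=-D(t_1)$. If $\nu\le1/2$, the right side of (13) is at most $-\frac12(\varepsilon/8)^p$, and hence $t_1-t_0\le(1+8^p)\varepsilon^{-p}$. Since $\xi(t_0)\le\nu^p(t_1-t_0)$, inequality (12) gives

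$$\nu^p\ge\frac1{4^{p+1}M(1+8^p)} .$$

In either case $\nu$ has a positive lower bound depending only on $p$. QED

With this $\eta$, define the compact convex set

$$K=\{(\xi,y):\xi=0,\ D\le-\eta\}.$$

**Lemma 6:** There is $T>0$ such that, for all sufficiently small $\varepsilon\ge0$, every solution of (10) starting in $K$ has $\xi(T)>0$ and $D(T)>1/2$.

**Proof:** Take first $\varepsilon=0$. Then $Z_2=Z_3$, so

$$D'=Z_1+2Z_2-HD=H(1-D).$$

Thus $D$ is nondecreasing, and it tends to 1 if $\int H=\infty$.

If $D\le0$ forever, then $\xi$ is nonincreasing and negative for $t>0$, and $y_1\le1/2$. This gives $H\ge(|\xi|/2)^p$ and $\int H=\infty$, a contradiction. So $D$ becomes positive and $\xi\to+\infty$.

Column 1 is active for small $t>0$, so $y_1>0$ for all $t>0$. If $\int H$ were finite, $y_1$ would stay bounded away from zero for large $t$, and $H\ge(\xi y_1)^p$ would tend to infinity. Hence $\int H=\infty$ and $D\to1$.

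Each solution from $K$ therefore enters the open set $\{\xi>0,\ D>1/2\}$, which is forward invariant when $\varepsilon=0$. Compactness of $K$ gives a common time $T$. Continuous dependence on $\varepsilon$ completes the proof. QED

Fix such an $\varepsilon\in(0,1)$. Send each point of $K$ to the first point of its orbit, after time $T$, at which $\xi=0$. By Lemmas 5 and 6 this map is well defined and takes values in $\{\xi=0,\ D\le-2\eta\}$. The crossing is transversal, since $\xi'\le-(2\eta)^p$ there. So the return time is continuous on $K$, and hence bounded.

Only a bounded time interval and a compact region are involved. On a compact neighbourhood of that region, the BN field of (9) tends uniformly to the field (10) as $h\to0$. By continuous dependence and transversality, there is $h_0\in(0,1)$ such that the following holds for every $h\le h_0$ and every game close enough to (9):

- $\xi'<0$ on $K$;
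- the return map is defined and continuous on $K$, and sends $K$ into itself.

Brouwer's theorem gives a fixed point of the return map, and so a nonconstant closed orbit.

Every solution through $K$ returns to $K$ at arbitrarily late times, and $K$ contains no equilibrium. By transversality, the initial conditions whose solutions meet $K$ include a nonempty open set. None of these solutions has $y_3\to0$. Otherwise its $\omega$-limit set would contain a solution through $K$ with $y_3\equiv0$, and hence $Z_3\equiv0$. By Lemma 2 that solution would approach the equilibrium, which is impossible.

For $n>3$, add columns with $d_j=0$ and $u_j\equiv-2/h$. This does not alter $\alpha$, $L$ or $\delta$. In the enlarged game and in all nearby games, each new column is strictly dominated by each of the first three. So the face spanned by the first three columns is invariant, and the closed orbit and the uniqueness of equilibrium remain.

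Finally, the number

$$C_p=\alpha L^{1/p}\delta^{-1-1/p}=6\cdot2^{1/p}\varepsilon^{-1-1/p}$$

does not depend on $h$, while $\delta/L=\varepsilon h/2$ takes every value up to $c_p=\varepsilon h_0/2$. Multiplying both matrices by one positive number changes neither of these ratios, and only rescales time. We have proved

**Theorem B:** For every $p\ge1$ there are constants $C_p,c_p>0$ with the following property. Given $n\ge3$ and $\delta,L>0$ with $\delta/L\le c_p$, there is a 2×n game with these values of $\delta$ and $L$, and with

$$L(\alpha/C_p)^p=\delta^{p+1},$$

such that it and all sufficiently close games have a unique Nash equilibrium and a nonconstant closed BN orbit. For $n=3$, each of these games has a nonempty open set of initial conditions from which the solution does not converge and the weight of a strictly dominated column does not tend to zero.

Thus, for $n\ge3$ and $0<\delta/L\le c_p$, the largest bound on $\alpha$ that guarantees that the BN system works lies between $1/(100p)$ and $C_p$ times $\delta^{1+1/p}L^{-1/p}$. We have not determined the best constant.

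## 4. A Criterion for Convergence in Terms of the Size of the Game

In an m×n game both $x$ and $y$ are probability vectors, and the payoffs are $P_1=x\cdot Ay$ and $P_2=x\cdot By$. The row player's equation is $x'=F$, where

$$F_i=\big((Ay)_i-P_1\big)_+^p-x_i\sum_k\big((Ay)_k-P_1\big)_+^p .$$

The column player's equation is analogous. The regrets $s$ and $r$ are again the largest excess payoffs. Replacing $A$ by $\lambda A$ multiplies $F$ by $\lambda^p$.

One may ask whether the rescaling of Theorem A succeeds here too. To see that it does not, we follow Hofbauer and Swinkels (1996) in perturbing a common-interest game that has a circle of equilibria. What has to be checked is that a single perturbation serves for all $\lambda$.

**Theorem C:** Let $p\ge1$ and $m,n\ge3$. There is a nonempty open set of m×n games $(A,B)$ such that, for every $\lambda>0$, some BN solution for $(\lambda A,B)$ has no Nash equilibrium among its accumulation points.

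**Proof:** Take first $m=n=3$. In an equilibrium of $(-I,-I)$ the common payoff is $-\min_iy_i=-\min_jx_j$. Either it is 0, or both strategies are completely mixed, hence uniform, and it is $-1/3$. By compactness there are $r_0>0$ and a neighbourhood $\mathcal N$ of this game in which $\max(s,r)\ge r_0$ whenever $P_1=-1/6$ or $P_2=-1/6$. Shrink $\mathcal N$ so that $\gamma=\max|a_{ij}-b_{ij}|<r_0/6$.

Let $(A,B)\in\mathcal N$, and compute $P_1,P_2,s,r,F$ in this game. We have $F\cdot Ay\ge s^{p+1}$ and $\sum|F_i|\le6s^p$, with similar bounds for the column player. Along the BN system of $(\lambda A,B)$, therefore,

$$P_2'\ge r^{p+1}+\lambda^ps^p(s-6\gamma),\qquad P_1'\ge\lambda^ps^{p+1}+r^p(r-6\gamma).$$

Suppose that $\lambda\le1$ and $P_2=-1/6$. If $s\ge r_0$, then $P_2'>0$. If $r\ge r_0$, then $P_2'\ge r_0^{p+1}-(6\gamma)^{p+1}>0$. So the compact set $\{P_2\ge-1/6\}$ is forward invariant. For $\lambda\ge1$ the same argument applies to $\{P_1\ge-1/6\}$.

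Now define $A$ by $(Ay)_i=-y_i+\varepsilon y_{i-1}$, with indices modulo 3, and let $B=A^T$. Take $\varepsilon\in(0,1/2)$ so small that this game is interior to $\mathcal N$. Consider an equilibrium with $y_i=0<y_{i-1}$. Row $i$ is then better than row $i+1$, so $x_{i+1}=0$. If $x_i>0$, the same reasoning for the other player gives $y_{i-1}=0$, which is false. Hence $x$ is the pure strategy $i-1$. Its only best reply is column $i$, contradicting $y_i=0$.

By symmetry, every equilibrium is completely mixed. Since $A$ is invertible and has constant row sums, the only equilibrium is the uniform one, with payoffs $(\varepsilon-1)/3<-1/6$. Thus neither of the sets $\{P_1\ge-1/6\}$ and $\{P_2\ge-1/6\}$ contains an equilibrium, while both contain the off-diagonal pure pairs. These two facts persist in nearby games, the first because the equilibrium correspondence has a closed graph. This proves the theorem for 3×3 games.

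For larger sizes, add rows and columns that pay their owner $-2$ against everything. In all nearby games the original 3×3 face is invariant, and the argument applies on that face. QED

Since nondegenerate games are dense, the three theorems together give the criterion.

**Corollary:** Let $p\ge1$ and $2\le m\le n$.

1. The BN system works in every m×n game if and only if $m=n=2$.
2. Every nondegenerate m×n game $(A,B)$ admits a $\lambda>0$ for which the BN system works in $(\lambda A,B)$ if and only if $m=2$.
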